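# ORDERING CONES AND THE MINTY VARIATIONAL PRINCIPLE FOR PSEUDOCONVEX SET-VALUED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a lower semicontinuous scalar function, the Minty variational inequality is a sufficient condition for minimality. Crespi, Ginchev and Rocca obtained such a principle for compact-valued set-valued functions with radially lower semicontinuous, pseudoconvex scalarizations. They assumed a polyhedral ordering cone and asked whether this is needed. In this paper we determine the cones for which their theorem is true, writing the inequality with the lower Dini derivatives of the scalarizations. Among closed convex cones with nonempty interior in a separable Banach space, they are exactly those whose polar has a countable, weak\* compact set of normalized extreme directions. We prove a corresponding criterion for every Banach space and every family of normalized positive functionals. In finite dimensions, weak minimality follows for every such cone if in addition the support points of the values are uniformly Lipschitz along segments. When there are uncountably many extreme directions, Hölder continuity with every exponent below one does not suffice.

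**Key words:** *set-valued variational inequalities, Minty variational principle, pseudoconvexity, ordering cones*

**Mathematics Subject Classification:** *49J53, 49J52, 47J20*

## 1 Introduction

Let $f$ be a smooth real function on a convex set $K$. By the *Minty variational principle* (MVP) [12], a point $x^0\in K$ minimizes $f$ as soon as it solves the *variational inequality* (VI)
$$f'(x)(x^0-x)\le 0,\qquad x\in K .$$
In [1] this is extended to radially lower semicontinuous (lsc) functions by means of the lower Dini derivative
$$f'_-(x,u)=\liminf_{t\to0^+}\frac1t\big(f(x+tu)-f(x)\big),$$
and $f$ is shown to be *increasing along rays* (IAR) issuing from $x^0$.

For weakly efficient points of vector functions some convexity is needed. Giannessi [7] treated convex functions, and Yang, Yang and Teo [14] pseudoconvex ones, both for the Pareto cone. Nonsmooth pseudoconvex vector functions and general cones in finite dimensions are covered in [2].

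Crespi, Ginchev and Rocca [3] passed to a compact-valued *set-valued function* (svf) $F$ with a finite-dimensional image space ordered by a cone $C$. They scalarize $F$ by the extreme directions of the polar cone $C'$ and assume the scalarizations pseudoconvex and radially lsc. Their Theorem 4.12 asserts that the solutions of the so-called W-VI are set W-minimizers, provided $C$ is polyhedral. They ask whether the theorem extends to arbitrary cones, and whether it extends to higher-order pseudoconvex functions.

The closest later result known to us is due to Crespi, Rocca and Schrage [5, Theorem 3.1]. It allows general cones with nonempty interior in locally convex spaces. In exchange, $F$ must be radially upper Hausdorff continuous, and all its scalarizations must be radially pseudoconcave as well as pseudoconvex. Convex svf are studied in [5] and [6], and a lattice-based solution concept in [4].

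The present paper answers both questions of [3]. We use the scalarized form of the W-VI, on which the proof in [3] operates; Remark 2.3 explains why. Let $E$ be the set of normalized extreme directions of $C'$. In Section 3 we prove that, in a separable Banach space, the theorem of [3] holds if and only if $E$ is countable and weak\* compact. This is a special case of a criterion for arbitrary Banach spaces and arbitrary families of normalized positive functionals (Theorem 3.8). The principle thus extends to many non-polyhedral cones, with no added hypothesis on $F$, but it fails for the Lorentz cone in $\mathbb R^3$. We also show that pseudoconcavity cannot be deleted from the theorem of [5], and that second-order pseudoconvexity is insufficient even for $\mathbb R^2_+$.

Section 4 keeps the hypotheses of [3] on $F$, assumes finite dimension, and asks only for weak minimality. For svf bounded on segments, the principle holds exactly when $E$ is countable. It holds for every cone under a Lipschitz condition on the support points. If the scalarizations have one-sided derivatives, a Hölder condition tied to the Hausdorff dimension of $E$ is enough.

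Our positive results use two earlier ideas: the choice of a common point of differentiability comes from [3], and the use of compactness to find a common interval of descent comes from [5].

## 2 Preliminaries

Throughout, $K$ is a convex subset of a real linear space, $Y$ is a real Banach space, and $C\ne Y$ is a closed convex cone with a fixed point $e\in\operatorname{int}C$. The positive polar cone $C'$ has the bounded, weak\* compact base
$$\Gamma=\{\xi\in C'\mid\langle\xi,e\rangle=1\}.$$
We write $E=\operatorname{extd}C'\cap\Gamma$ for the set of extreme points of $\Gamma$. The letter $\Xi$ denotes an arbitrary nonempty subset of $\Gamma$. Finite sets are regarded as countable.

Every svf $F:K\rightsquigarrow Y$ has nonempty compact values. Put
$$\phi_\xi(x)=\min_{y\in F(x)}\langle\xi,y\rangle,\qquad F_\xi(x)=\{y\in F(x)\mid\langle\xi,y\rangle=\phi_\xi(x)\}.$$
The elements of $F_\xi(x)$ are called support points. Since $F(x)$ is compact, $\xi\mapsto\phi_\xi(x)$ is weak\* continuous on $\Gamma$. We study the following VI, referred to as the $\Xi$-VI:
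$$\exists\,\xi\in\Xi:\ (\phi_\xi)'_-(x,x^0-x)\le0,\qquad x\in K. \tag{2.1}$$

**Definition 2.1.** The point $x^0\in K$ is a *$\Xi$-minimizer* if for each $x\in K$ there is $\xi\in\Xi$ with $\phi_\xi(x^0)\le\phi_\xi(x)$. It is a *set w-minimizer* if $F(x^0)\not\subset F(x)+\operatorname{int}C$ for each $x\in K$.

The $E$-minimizers are the set W-minimizers of [3], and we call the $E$-VI the W-VI. Every $\Xi$-minimizer is a set w-minimizer, because $F(x^0)\subset F(x)+\operatorname{int}C$ gives $\phi_\xi(x^0)>\phi_\xi(x)$ for all $\xi\in\Gamma$.

When $x^0,x\in K$ are fixed, we write
$$x(t)=x^0+t(x-x^0),\qquad g_\xi(t)=\phi_\xi(x(t)),\qquad t\in[0,1].$$
If $x^0$ solves (2.1), positive homogeneity of the Dini derivative gives
$$\forall\,t\in(0,1]\ \ \exists\,\xi\in\Xi:\ (g_\xi)'_-(t,-1)\le0. \tag{2.2}$$
A function $g:[0,1]\to\mathbb R$ is *pseudoconvex* if $g(s)>g(t)$ implies $g'_-(s,t-s)<0$.

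**Definition 2.2.** The svf $F$ is *$\Xi$-admissible at $x^0$* if $g_\xi$ is lsc and pseudoconvex for all $x\in K$ and $\xi\in\Xi$.

For $\Xi=E$ these are the hypotheses on $F$ in [3, Theorem 4.12 and Remark 4.13].

**Remark 2.3.** In [3] the W-VI is written with the set $F'(x,y;u)$ of limits of the quotients $(y^k-y)/t_k$, where $t_k\to0^+$ and $y^k\in F(x+t_ku)$. These limits may be infinite elements $v_\infty$, that is, points at infinity in a direction $v$. One asks for $\xi\in E$, $y\in F_\xi(x)$ and $z\in F'(x,y;x^0-x)$ with $\langle\xi,z\rangle\le0$. We have
$$\phi_\xi(x+t_ku)-\phi_\xi(x)\le\langle\xi,y^k-y\rangle .$$
Hence (2.1) follows if $z$ is finite, or if $z=v_\infty$ with $\langle\xi,v\rangle<0$.

The remaining case is $z=v_\infty$ with $\langle\xi,v\rangle=0$, for which [3] sets $\langle\xi,z\rangle=0$. It has to be excluded even for polyhedral cones. Indeed, take $C=\mathbb R^2_+$ and $F(x)=\{(-x,-x),(-x,1-x)\}$ on $[0,1]$. The choice $\xi=(1,0)$, $y=(-x,-x)$, $z=(0,1)_\infty$ would make $x^0=0$ a solution, although it is not a set w-minimizer.

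We therefore prove the positive results for (2.1). The counterexamples which characterize the cones satisfy the stronger condition
$$\exists\,\xi\in\Xi\ \ \exists\,y\in F_\xi(x):\ 0\in F'(x,y;x^0-x),\qquad x\in K. \tag{2.3}$$
So the characterizations also hold for the version of the W-VI with finite derivatives only.

We shall use the known shape of pseudoconvex functions.

**Lemma 2.4** ([3, Lemma 4.11], see also [9])**.** *The minimizers of an lsc pseudoconvex function $g:[0,1]\to\mathbb R$ form a closed interval $[a,b]$. The function is strictly decreasing on $[0,a]$ and strictly increasing on $[b,1]$.*

## 3 Set-valued VI and W-minimizers

We first give a condition on $\Xi$ which guarantees the MVP, and then show that it is necessary.

**Lemma 3.1.** *Let $g:[0,1]\to\mathbb R$ be lsc and pseudoconvex, and let $g(\delta)>g(1)$ for some $\delta\in(0,1)$. Then $g$ is strictly decreasing on $[0,\delta]$ and right-continuous on $[0,\delta)$, and $g'_-(t,1)<0$ for $t\in[0,\delta]$. Moreover, $g$ is differentiable almost everywhere in $(0,\delta)$, and $g'_-(t,-1)>0$ at each such point of differentiability.*

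*Proof.* In the notation of Lemma 2.4, $g$ is nondecreasing on $[a,1]$, so $\delta<a$. This gives the monotonicity, and a decreasing lsc function is right-continuous. For $t\le\delta$ we have $g(t)>g(1)$, so $g'_-(t,1)<0$ by pseudoconvexity. Monotone functions are differentiable almost everywhere by Lebesgue's theorem, and at such points $g'_-(t,-1)=-g'_-(t,1)$. □

**Definition 3.2.** The set $\Xi$ has *property (CC)* if, for every closed separable subspace $Z\subset Y$, the set $\Xi|_Z\subset Z^*$ of restrictions is countable and weak\* compact.

For separable $Y$, this just means that $\Xi$ is countable and weak\* compact.

**Theorem 3.3** (MVP for $\Xi$-VI)**.** *Let $\Xi$ have property (CC), let $F$ be $\Xi$-admissible at $x^0$, and let $x^0$ solve the $\Xi$-VI (2.1). Then:*

$1^0$ *($\Xi$-IAR property). Whenever $0\le t_1<t_2$ and $x^0+t_2u\in K$, there is $\xi\in\Xi$ with $\phi_\xi(x^0+t_1u)\le\phi_\xi(x^0+t_2u)$.*

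$2^0$ *($\Xi$-MIN property). The point $x^0$ is a $\Xi$-minimizer.*

*Proof.* $1^0$. Put $x^i=x^0+t_iu$. The restriction of $F$ to $[x^1,x^2]$ is $\Xi$-admissible at $x^1$. For $x\in(x^1,x^2]$ the vector $x^1-x$ is a positive multiple of $x^0-x$, so $x^1$ solves the restricted VI. It remains to apply $2^0$ to this restriction.

$2^0$. Suppose that for some $x\in K$ we have $g_\xi(0)>g_\xi(1)$ for all $\xi\in\Xi$. Let $Z$ be the closed linear span of the compact sets $F(x(q))$, $q\in\mathbb Q\cap[0,1]$. It is separable. For rational $q$, the value $g_\xi(q)$ is a weak\* continuous function of $\xi|_Z$. Hence the sets
$$U_q=\{\xi|_Z\mid\xi\in\Xi,\ g_\xi(q)>g_\xi(1)\},\qquad q\in\mathbb Q\cap(0,1),$$
are relatively open in $\Xi|_Z$. They cover $\Xi|_Z$, because each $g_\xi$ is lsc at $0$. Take a finite subcover, and let $\delta$ be its smallest index. By Lemma 3.1, $g_\xi(\delta)>g_\xi(1)$ for all $\xi\in\Xi$.

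Each $g_\xi$ is then right-continuous on $[0,\delta)$. It is determined there by its values at rational points, and hence by $\xi|_Z$. So only countably many different functions $g_\xi|_{[0,\delta)}$ occur, and they have a common point of differentiability $t\in(0,\delta)$. Lemma 3.1 gives $(g_\xi)'_-(t,-1)>0$ for all $\xi\in\Xi$, which contradicts (2.2). □

**Remark 3.4.** If $F$ is $\Xi$-admissible at a $\Xi$-minimizer $x^0$, then $x^0$ solves (2.1), whatever $\Xi$ is; compare [3, Theorem 4.18]. Indeed, if $g_\xi(0)\le g_\xi(1)$, then $g_\xi\le g_\xi(1)$ on $[0,1]$ by Lemma 2.4, so $(g_\xi)'_-(1,-1)\le0$. Under (CC), the VI, IAR and MIN properties of such an svf are therefore equivalent.

Two smooth curves already show that the MVP does not extend to all cones.

**Example 3.5.** Let $C=\{y\in\mathbb R^3\mid y_0\ge(y_1^2+y_2^2)^{1/2}\}$ and $e=(1,0,0)$. Then $E$ consists of the points $\xi^s=(1,\cos s,\sin s)$. On $K=[0,1]$ put $F(t)=\{f^1(t),f^2(t)\}$, where
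$$f^1(t)=(-t,\sin t,-\cos t),\qquad f^2(t)=f^1(t)+(-\sin t,0,1).$$
For $\xi\in\Gamma$ we have $\langle\xi,\dot f^1(t)\rangle\le0$, with equality only for $\xi=\xi^t$. Also $\langle\xi,\dot f^2(t)\rangle\le-\cos t<0$. Finally, both $f^1(t)$ and $f^2(t)$ belong to $F_{\xi^t}(t)$.

The right derivative of $\phi_\xi$ at $t$ is the least of the numbers $\langle\xi,\dot f^i(t)\rangle$ with $f^i(t)\in F_\xi(t)$, so it is always negative. Thus every $\phi_\xi$ is strictly decreasing and pseudoconvex.

The vector $z=-t\dot f^1(t)$ belongs to $F'(t,f^1(t);-t)$, and $\langle\xi^t,z\rangle=0$. So $x^0=0$ solves the W-VI. It is not a set w-minimizer, since $f^i(0)-f^i(1)\in\operatorname{int}C$ for $i=1,2$.

For a general cone, $E$ may be uncountable and yet contain no arc. To deal with this, we first construct the scalarizations and then find an svf which has them.

Fix a closed separable subspace $Z\subset Y$ and vectors $z_n\in Z$ with dense linear span in $Z$ and $\|z_n\|\le2^{-n}$. Define $T:\ell^2\to Y$ and $A:\Gamma\to\ell^2$ by
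$$Th=\sum_n h_nz_n,\qquad A\xi=(\langle\xi,z_n\rangle)_n .$$
Write $(\cdot,\cdot)$ and $|\cdot|$ for the scalar product and norm of $\ell^2$. Then $\langle\xi,Th\rangle=(h,A\xi)$. The map $A$ is affine and weak\*-to-norm continuous, and it induces a homeomorphism of $\Gamma|_Z$ onto the compact convex set $\Omega=A\Gamma$.

The next lemma rests on the standard fact that a function with Lipschitz gradient becomes concave when a quadratic is subtracted.

**Lemma 3.6.** *Let $\psi:\ell^2\times[0,1]\to\mathbb R$ be differentiable in its first variable, with gradient $\nabla\psi$. Suppose that $\psi$ and $\nabla\psi$ are continuous on $\Omega\times[0,1]$, and that $\nabla\psi(\cdot,t)$ is $M$-Lipschitz on $\Omega$ for all $t$. Put $v(p,t)=\nabla\psi(p,t)-Mp$ and*
$$y(p,t)=Tv(p,t)+\Big(\psi(p,t)-\tfrac M2|p|^2-(v(p,t),p)\Big)e,\qquad F(t)=\overline{\operatorname{co}}\,\{y(p,t)\mid p\in\Omega\}. \tag{3.1}$$
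*Then $F$ is Hausdorff continuous with compact convex values, and for all $\xi\in\Gamma$*
$$\phi_\xi(t)=\psi(A\xi,t)-\tfrac M2|A\xi|^2,\qquad y(A\xi,t)\in F_\xi(t).$$

*Proof.* The map $y$ is uniformly continuous on $\Omega\times[0,1]$, and the closed convex hull of a compact set in $Y$ is compact. This proves the first assertion. For fixed $t$, the function $\theta(p)=\psi(p,t)-\frac M2|p|^2$ is concave on $\Omega$, with gradient $v(p,t)$. Since $\langle\xi,e\rangle=1$,
$$\langle\xi,y(p,t)\rangle=\theta(p)+(v(p,t),A\xi-p)\ge\theta(A\xi),$$
with equality for $p=A\xi$. □

**Proposition 3.7.** *Suppose that $A\Xi$ contains a nonempty perfect compact set $P$. Then there is a Hausdorff continuous svf $F:[0,1]\rightsquigarrow Y$ with compact convex values such that:*

(i) *$\phi_\xi$ is Lipschitz, strictly decreasing and pseudoconvex for every $\xi\in\Gamma$;*

(ii) *$x^0=0$ satisfies (2.3);*

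(iii) *$F(1)=F(0)-e$, so $x^0$ is not a set w-minimizer;*

(iv) *there are support points $y_\xi(t)\in F_\xi(t)$ which, for every $\alpha\in(0,1)$, are $\alpha$-Hölder in $t$ uniformly in $\xi\in\Gamma$.*

*Proof.* **Step 1. A tree of balls.** Let $W_n$ be the set of words $w=(w_1,\dots,w_n)$ with $w_k\in\{-k,\dots,k\}$. Let $w'$ denote $w$ without its last letter. Since $P$ is perfect, we can choose inductively $p_w\in P$ and $r_w\in(0,2^{-n})$ so that:

- the closed balls $B_w=\bar B(p_w,2r_w)$, $w\in W_n$, are pairwise disjoint;
- for $n\ge2$, the ball $B_w$ lies in the open ball $B(p_{w'},r_{w'})$.

Take smooth radial functions $\chi_w:\ell^2\to[0,1]$, equal to $1$ on $B(p_w,r_w)$ and to $0$ outside $B_w$. Let $M_n\ge1$ bound their first and second derivatives for $w\in W_n$.

An infinite word $\omega$, with initial segments $\omega|n$, determines the point $p_\omega=\lim_n p_{\omega|n}\in P$. For each $n$, in a neighbourhood of $p_\omega$ we have $\chi_{\omega|n}=1$, while the other $\chi_w$, $w\in W_n$, vanish.

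**Step 2. Cells.** Put $\ell_0=1$. Choose $\ell_n>0$ so that $\ell_{n-1}/\ell_n$ is an integer multiple of $2n+1$ and
$$M_n(2n\ell_n)^{1/n}\le2^{-n}. \tag{3.2}$$
The cells of level $n$ are the intervals $(i\ell_n,(i+1)\ell_n)\subset(0,1)$, and $i$ is the index of the cell. Declare $(0,1)$ active for the empty word.

Let $w\in W_n$, and consider a cell of level $n$ and index $i$ which lies in a $w'$-active cell. Let $d\in\{-n,\dots,n\}$ be the residue of $i-w_n$ modulo $2n+1$. We call the cell *$w$-slow*, *$w$-active* or *$w$-fast* according as $d<0$, $d=0$ or $d>0$.

Let $\sigma_w$ equal $-n/(n+1)$ on the $w$-slow cells, $n/(n+1)$ on the $w$-fast cells, and $0$ elsewhere. Put $b_w(t)=\int_0^t\sigma_w$. A $w'$-active cell splits into blocks of $2n+1$ consecutive cells, and $\sigma_w$ has integral zero over each block. Hence
$$b_w(0)=b_w(1)=0,\qquad |b_w|\le n\ell_n,\qquad |b_w(t)-b_w(s)|\le\min\{|t-s|,2n\ell_n\}. \tag{3.3}$$
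Define
$$\psi(p,t)=-t-\sum_{n\ge1}\sum_{w\in W_n}\chi_w(p)\,b_w(t).$$
At each level the $\chi_w$ have disjoint supports, and $M_nn\ell_n\le2^{-n}$ by (3.2). So the series converges uniformly together with its first two derivatives in $p$, and Lemma 3.6 applies. Let $F$ be given by (3.1).

Since $\psi(\cdot,0)\equiv0$ and $\psi(\cdot,1)\equiv-1$, we have $y(p,1)=y(p,0)-e$. This proves (iii).

**Step 3. Pseudoconvexity.** Fix $p$. The words $w$ with $\chi_w(p)>0$ are the initial segments of one finite or infinite word. Moreover $\chi_w(p)=1$ for all of them, except possibly the last. The corresponding functions $\sigma_w$ are nonzero on pairwise disjoint sets. Thus
$$\psi(p,t)=-\int_0^t\rho_p,\qquad \rho_p=1+\sum_w\chi_w(p)\sigma_w\in(0,2).$$
So $\psi(p,\cdot)$ is strictly decreasing and $2$-Lipschitz. For (i) it remains to show that its lower right Dini derivative is negative at each $t\in[0,1)$.

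If the word is finite, $\rho_p$ is a positive step function and the claim is clear. Suppose it is an infinite word $\omega$. Let $Q_n$ be the cell of level $n$ with $\inf Q_n\le t<\sup Q_n$.

If some $Q_n$ is not $\omega|n$-active, then the first such cell is slow or fast. On it $\rho_p$ is a positive constant, and we are done.

Otherwise all the $Q_n$ are active. For infinitely many $n$, the cell $Q_n$ is not the last cell of $Q_{n-1}$. If this failed, $\sup Q_n$ would be eventually constant and hence equal to $t$. For these $n$ the right neighbour of $Q_n$ is $\omega|n$-fast, so $\rho_p\ge1$ on it. Let $t+h$ be its right endpoint. Then $0<h\le2\ell_n$ and
$$\psi(p,t+h)-\psi(p,t)\le-\ell_n\le-h/2 .$$
This proves (i).

**Step 4. The VI.** Condition (2.3) is trivial at $t=0$, so let $t\in(0,1]$. Now let $Q_n$ be the cell of level $n$ with $\inf Q_n<t\le\sup Q_n$. Choose $\omega_n$ congruent to the index of $Q_n$ modulo $2n+1$. Then each $Q_n$ is $\omega|n$-active. Put $p=p_\omega$ and
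$$h_n=t-\inf Q_n+n\ell_n\in(n\ell_n,(n+1)\ell_n].$$

Fix $k\ge1$. For large $n$, the $n$ cells of level $n$ immediately to the left of $Q_n$ lie in $Q_k$. Let $R$ be one of them, and let $j$ be the least index with $R\not\subset Q_j$. Then $k<j\le n$ and $R\subset Q_{j-1}$.

If $j=n$, then $R$ is $\omega|n$-slow. If $j<n$, then $n\ell_n\le\ell_j$, so $R$ lies in the left neighbour of $Q_j$. That neighbour is contained in $Q_{j-1}$ and is therefore $\omega|j$-slow. In both cases $\rho_p=1/(j+1)<1/k$ on $R$. Consequently, for large $n$,
$$0<\frac{\psi(p,t-h_n)-\psi(p,t)}{h_n}\le\frac1k+\frac2n .$$
As $k$ is arbitrary, these quotients tend to $0$.

By Step 1, $\nabla\psi(p,s)=0$ for all $s$. Hence (3.1) gives
$$y(p,t-h_n)-y(p,t)=\big(\psi(p,t-h_n)-\psi(p,t)\big)e .$$
It follows that $0\in F'(t,y(p,t);-t)$. Since $p\in P$, we have $p=A\xi$ for some $\xi\in\Xi$, and $y(p,t)\in F_\xi(t)$. This proves (ii).

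**Step 5. Regularity.** For $\alpha\in(0,1)$, (3.3) gives
$$|\nabla\psi(p,t)-\nabla\psi(p,s)|\le|t-s|^\alpha\sum_nM_n(2n\ell_n)^{1-\alpha}.$$
By (3.2), the terms with $n\ge1/(1-\alpha)$ are at most $2^{-n}$, so the series converges. Since $\psi(p,\cdot)$ is $2$-Lipschitz and $\Omega$ is bounded, (iv) holds with $y_\xi(t)=y(A\xi,t)$. □

**Theorem 3.8** (characterization of the MVP)**.** *For a nonempty set $\Xi\subset\Gamma$ the following are equivalent.*

$1^0$ *The set $\Xi$ has property (CC).*

$2^0$ *For every $K$, every $x^0\in K$ and every svf which is $\Xi$-admissible at $x^0$, if $x^0$ solves (2.1), then it is a $\Xi$-minimizer.*

$3^0$ *For every Hausdorff continuous, convex-valued svf on $[0,1]$ which is $\Gamma$-admissible at $x^0=0$, if $x^0$ satisfies (2.3), then it is a $\Xi$-minimizer.*

*Proof.* Theorem 3.3 gives $1^0\Rightarrow2^0$, and Remark 2.3 gives $2^0\Rightarrow3^0$. Suppose that $1^0$ fails for a subspace $Z$, and form $A$ from this subspace. Then $A\Xi$ is either compact and uncountable, or not closed.

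In the first case, $A\Xi$ contains a nonempty perfect compact set by the Cantor–Bendixson theorem. Proposition 3.7 shows that $3^0$ fails.

In the second case, take $\bar p\in\operatorname{cl}(A\Xi)\setminus A\Xi$ and put
$$\psi(p,t)=\big(\max\{|p-\bar p|^2-t,\,0\}\big)^2 .$$
The gradient $4\max\{|p-\bar p|^2-t,0\}(p-\bar p)$ is Lipschitz on $\Omega\times[0,1]$, so Lemma 3.6 provides an svf $F$. Its scalarizations are convex and $C^1$, hence pseudoconvex.

For $t\in(0,1]$ choose $\xi\in\Xi$ with $|A\xi-\bar p|^2<t$. Then $\psi(A\xi,s)$ and $\nabla\psi(A\xi,s)$ vanish for $s$ near $t$. So $y(A\xi,s)$ is constant near $t$, and (2.3) holds. On the other hand, every $\xi\in\Xi$ satisfies $A\xi\ne\bar p$, and therefore $\phi_\xi(1)<\phi_\xi(0)$. Again $3^0$ fails. □

In the second case the minimizers of the scalarizations accumulate at $x^0$. The same phenomenon underlies an example in $\ell^\infty$ in [6, Example 3.14].

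Taking $\Xi=E$, we obtain the answer to the question on cones raised in [3].

**Corollary 3.9** (MVP for W-VI)**.** *Let $Y$ be separable. The solutions $x^0$ of the W-VI are set W-minimizers, for all svf which are $E$-admissible at $x^0$, if and only if $E$ is countable and weak\* compact.*

**Example 3.10.** (a) For a nonempty compact set $S\subset\mathbb R$, let
$$C=\{y\in\mathbb R^3\mid y_0+y_1s+y_2s^2\ge0\ \text{ for all } s\in S\},\qquad e=(1,0,0).$$
Then $E=\{(1,s,s^2)\mid s\in S\}$. The cone is polyhedral only for finite $S$, while the MVP holds exactly for countable $S$.

(b) Let $\Gamma\subset\mathbb R^4$ be the convex hull of the points $(1,0,0,\pm1)$ and $(1,n^{-1},n^{-2},0)$, $n\ge1$. These points form $E$, but their accumulation point $(1,0,0,0)$ is not extreme. So $E$ is countable and the MVP fails.

(c) Let $Y$ be the space of continuous functions on a compact Hausdorff space $\Lambda$, ordered pointwise. Then $E$ is homeomorphic to $\Lambda$, and (CC) says that all metrizable continuous images of $\Lambda$ are countable. This means that $\Lambda$ is scattered (see [13]). So the MVP holds exactly for scattered $\Lambda$.

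**Remark 3.11.** Theorem 3.1 of [5] concerns $\Xi=\Gamma$. If $\Gamma$ has more than one point, then $A\Gamma$ contains a nondegenerate segment for a suitable $Z$, and Proposition 3.7 applies. Hence the pseudoconcavity assumption of [5] cannot simply be deleted, even for $C=\mathbb R^2_+$.

We turn to the second question, posed in [3, Remark 4.8]. Following [8], $g$ is pseudoconvex of order two if $g(s)>g(t)$ implies that either $g'_-(s,t-s)<0$, or $g'_-(s,t-s)=0$ and
$$\liminf_{h\to0^+}2h^{-2}\big(g(s+h(t-s))-g(s)\big)<0 .$$
A pair of self-similar singular functions of the classical type shows that this property is too weak for the W-VI (2.1).

**Example 3.12.** Let $\mu_1$ and $\mu_2$ be the probability measures on $[0,1]$ which divide the mass of each triadic interval among its thirds in the proportions $(\frac14,\frac12,\frac14)$ and $(\frac25,\frac15,\frac25)$, respectively. Put $f_i(t)=-\mu_i([0,t])$, $F(t)=\{(f_1(t),f_2(t))\}$ and $C=\mathbb R^2_+$. The $f_i$ are continuous and strictly decreasing.

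A triadic interval $Q$ of length $h=3^{-n}$ satisfies $\mu_i(Q)\ge5^{-n}$ and $\mu_1(Q)\mu_2(Q)=10^{-n}$. By induction, the $\mu_i$-masses of two adjacent intervals of this length differ by a factor of at most $2$.

For $t<1$ and large $n$, the interval $[t,t+2h]$ contains such a $Q$, so
$$\frac{f_i(t+2h)-f_i(t)}{(2h)^2}\le-\frac14\Big(\frac95\Big)^n\to-\infty .$$
Thus both $f_i$ are pseudoconvex of order two. For $t>0$ and large $n$, the interval $[t-h,t]$ is covered by two adjacent triadic intervals, so
$$\prod_{i=1}^2\frac{f_i(t-h)-f_i(t)}{h}\le9\Big(\frac9{10}\Big)^n\to0 .$$
Hence $(f_i)'_-(t,-1)=0$ for at least one $i$. So $x^0=0$ solves the W-VI, although $F(1)=F(0)-(1,1)$.

## 4 Set-valued VI and w-minimizers

In this section $Y$ is finite-dimensional. We look for conditions on $F$ which give weak minimality when (CC) fails. By Example 3.5, Lipschitz continuity in the Hausdorff metric is not such a condition. We use instead a condition related to the Demyanov metric, which compares sets through their support points (see [11]).

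**Definition 4.1.** Let $\alpha\in[0,1]$. We write $F\in H_\alpha(\Xi,x^0)$ if for every $x\in K$ there is $L>0$ such that
$$\big|\big(g_\xi(t)-g_\xi(s)\big)-\big(g_\eta(t)-g_\eta(s)\big)\big|\le L\,|t-s|^\alpha\,\|\xi-\eta\| \tag{4.1}$$
for all $\xi,\eta\in\Xi$ and all distinct $s,t\in[0,1]$.

**Lemma 4.2.** *Suppose that for every $x\in K$ there are $L>0$ and support points $y_\xi(t)\in F_\xi(x(t))$, $\xi\in\Gamma$, with $\|y_\xi(t)-y_\xi(s)\|\le L|t-s|^\alpha$ for $s\neq t$. Then $F\in H_\alpha(\Gamma,x^0)$. In particular, $F\in H_0(\Gamma,x^0)$ if $F$ is bounded on each segment $[x^0,x]$.*

*Proof.* Put $\xi_r=\eta+r(\xi-\eta)$. The function $r\mapsto g_{\xi_r}(t)$ is concave and Lipschitz, and $\langle\xi-\eta,y_{\xi_r}(t)\rangle$ is a supergradient at $r$. Hence
$$g_\xi(t)-g_\eta(t)=\int_0^1\langle\xi-\eta,y_{\xi_r}(t)\rangle\,dr .$$
Subtracting the same identity at $s$ gives (4.1). □

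For instance, the lemma applies with $\alpha=1$ to $F(x)=f(x)+\sum_{i=1}^k\lambda_i(x)B_i$, where the sets $B_i$ are compact and the functions $f$ and $\lambda_i\ge0$ are Lipschitz on segments.

Below, $\mathcal H^\beta$ is the $\beta$-dimensional Hausdorff measure on $Y^*$. We say that $F$ has *one-sided derivatives* if, for all $x\in K$ and $\xi\in\Xi$, the left and right derivatives of $g_\xi$ exist in $\overline{\mathbb R}$ at each point of $(0,1)$.

**Theorem 4.3** (weak MVP for $\Xi$-VI)**.** *Let $F\in H_\alpha(\Xi,x^0)$ be $\Xi$-admissible at $x^0$, and let $x^0$ solve (2.1). Assume one of the following:*

(a) *$\Xi$ is countable;*

(b) *$\alpha=1$;*

(c) *$\alpha<1$, $F$ has one-sided derivatives, and $\mathcal H^{1/(1-\alpha)}(\Xi)=0$.*

*Then:*

$1^0$ *(IAR property). Whenever $0\le t_1<t_2$ and $x^0+t_2u\in K$, there is $\xi\in\operatorname{cl}\Xi$ with $\phi_\xi(x^0+t_1u)\le\phi_\xi(x^0+t_2u)$.*

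$2^0$ *(MIN property). The point $x^0$ is a $(\operatorname{cl}\Xi)$-minimizer, and hence a set w-minimizer.*

*Proof.* $1^0$. All the hypotheses pass to subsegments, so this follows from $2^0$ as in Theorem 3.3.

$2^0$. Suppose that for some $x\in K$ we have $g_\xi(0)>g_\xi(1)$ for all $\xi\in\operatorname{cl}\Xi$. By compactness there is $\mu>0$ with $g_\xi(0)-g_\xi(1)\ge3\mu$ for all these $\xi$. Take a finite $(\mu/L)$-net $N\subset\Xi$ of $\Xi$. Lower semicontinuity gives $\delta\in(0,1)$ with $g_\eta(\delta)-g_\eta(0)>-\mu$ for $\eta\in N$. By (4.1),
$$g_\xi(\delta)>g_\xi(0)-2\mu>g_\xi(1),\qquad\xi\in\Xi .$$
So Lemma 3.1 applies to all the functions $g_\xi$, $\xi\in\Xi$, with the same $\delta$.

In case (a), these functions have a common point of differentiability in $(0,\delta)$. This contradicts (2.2).

In case (b), take a countable dense set $D\subset\Xi$ and a point $t\in(0,\delta)$ at which all $g_\eta$, $\eta\in D$, are differentiable. By (4.1), the difference quotients of $g_\xi$ and $g_\eta$ at $t$ differ by at most $L\|\xi-\eta\|$. For each $\xi\in\Xi$, the difference quotient of $g_\xi$ is thus a uniform limit of functions which have a finite limit. So every $g_\xi$ is differentiable at $t$, and (2.2) is contradicted again.

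In case (c), use (2.2) to choose for each $t\in(0,\delta)$ some $\xi_t\in\Xi$ with $(g_{\xi_t})'_-(t,-1)\le0$. By Lemma 3.1, the left derivative of $g_{\xi_t}$ at $t$ is zero and its right derivative is negative. Hence $(0,\delta)=\bigcup_kS_k$, where $S_k$ is the set of those $t$ such that, for all $s\in(0,\delta)$,
$$g_{\xi_t}(s)-g_{\xi_t}(t)\le\begin{cases}-\frac2k(s-t)&\text{if } 0<s-t\le\frac1k,\\[2pt] \ \ \frac1k(t-s)&\text{if } 0<t-s\le\frac1k .\end{cases}$$
Let $J$ be an interval of length $1/k$, and let $s<t$ belong to $S_k\cap J$. Then
$$\frac{t-s}{k}\le\big(g_{\xi_t}(t)-g_{\xi_t}(s)\big)-\big(g_{\xi_s}(t)-g_{\xi_s}(s)\big)\le L(t-s)^\alpha\|\xi_t-\xi_s\| .$$
With $\beta=1/(1-\alpha)$, this reads $t-s\le(kL\|\xi_t-\xi_s\|)^\beta$.

If sets $U_i$ cover $\Xi$, then the sets $\{t\in S_k\cap J\mid\xi_t\in U_i\}$ cover $S_k\cap J$. Their diameters are at most $(kL\operatorname{diam}U_i)^\beta$. Since $\mathcal H^\beta(\Xi)=0$, the set $S_k\cap J$ has outer Lebesgue measure zero. Countably many such sets cover $(0,\delta)$, which is impossible. □

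The first consequence identifies the cones for the weak form of the principle, stated for polyhedral cones in [3, Theorem 4.14].

**Corollary 4.4** (weak MVP for W-VI)**.** *The solutions $x^0$ of the W-VI are set w-minimizers, for all svf which are $E$-admissible at $x^0$ and bounded on the segments $[x^0,x]$, if and only if $E$ is countable.*

*Proof.* Sufficiency follows from Lemma 4.2 and Theorem 4.3(a) with $\alpha=0$. For necessity, note that $\Gamma\setminus E$ is the union of the compact sets
$$\{(\xi+\eta)/2\mid\xi,\eta\in\Gamma,\ \|\xi-\eta\|\ge1/k\},\qquad k\ge1.$$
So $E$ is a $G_\delta$ set. If it is uncountable, it contains a homeomorphic copy of the Cantor set [10, Theorem 3.11 and Corollary 6.5]. Apply Proposition 3.7 with $Z=Y$ and $\Xi=E$. □

The second consequence places no further restriction on the cone.

**Corollary 4.5** (MVP for arbitrary cones)**.** *Let $\dim Y=m$, let $F\in H_\alpha(E,x^0)$ be $E$-admissible at $x^0$, and let $x^0$ solve the W-VI. Suppose that either $\alpha=1$, or $m\ge3$, $F$ has one-sided derivatives and*
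$$\alpha>\frac{m-3}{m-2}.$$
*Then $x^0$ is a set w-minimizer. If $E$ is closed, it is a set W-minimizer.*

*Proof.* For $\alpha=1$ use Theorem 4.3(b). Otherwise $1/(1-\alpha)>m-2$. Unless $\Gamma$ is a single point, $E$ lies in the relative boundary of $\Gamma$, whose Hausdorff dimension is at most $m-2$. So Theorem 4.3(c) applies. □

**Remark 4.6.** For every cone with uncountable $E$, Proposition 3.7 and Lemma 4.2 give a counterexample lying in $H_\alpha(E,0)$ for all $\alpha<1$. Thus the exponent $1$ in Theorem 4.3(b) cannot be lowered, and the one-sided derivatives in (c) cannot be omitted.

In Example 3.5 the svf is bounded and has one-sided derivatives, while $0<\mathcal H^1(E)<\infty$. So for $\alpha=0$, zero measure in (c) cannot be replaced by finite measure. We do not claim that the exponent $1/(1-\alpha)$ is optimal for $0<\alpha<1$.

## 5 List of Abbreviations

| | |
|---|---|
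| MVP | Minty variational principle |
| VI | variational inequality |
| IAR | increasing along rays |
| svf | set-valued function |
| lsc | lower semicontinuous |
| (CC) | countable and weak\* compact on separable subspaces |
| $H_\alpha(\Xi,x^0)$ | the class of svf satisfying (4.1) |
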